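# Approximate max flow on small depth networks with almost linear work

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the parallel complexity of finding a flow of value at least $(1-\epsilon)$ times the maximum in a directed acyclic network with $m$ edges, given a bound $r$ on the length of its $s$-$t$ paths. Cohen solved this problem deterministically in $\tilde O(r^3\epsilon^{-3})$ time and $\tilde O(mr^2\epsilon^{-3})$ work. For every fixed $\gamma>0$ we give a randomized algorithm that takes $\tilde O(r/\epsilon)$ time and $\tilde O(m(r/\epsilon)^{\gamma})$ work on a PRAM with unit-cost real arithmetic. It succeeds with high probability, allows arbitrary capacities, and returns a cut that certifies the flow. As one consequence, a $(1-\epsilon)$-approximate bipartite matching can be found with high probability in $\tilde O(\epsilon^{-1})$ time and $\tilde O(m\epsilon^{-\gamma})$ work. We also show that a known first-order method gives $\tilde O(r/\epsilon)$ time deterministically, at the cost of $\tilde O(mr/\epsilon)$ work.

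## 1. Introduction

Let $G=(V,E)$ be a directed acyclic graph with $n$ vertices, $m$ edges, capacities $u_e\ge 0$, a source $s$ and a sink $t$. The *depth* of $G$ is the largest number of edges on an $s$-$t$ path. A *flow* assigns to each edge $e$ a number in $[0,u_e]$ so that inflow equals outflow at every vertex other than $s$ and $t$. Its *value* is the net amount entering $t$, and $M^*$ denotes the largest possible value. A *cut* is a set of edges that meets every $s$-$t$ path. The total capacity of any cut is at least $M^*$.

Sequentially, maximum flow with polynomially bounded integral capacities can be solved in $m^{1+o(1)}$ time (Chen et al. [7]) and, by a recent result of Wice [17], in $\tilde O(m)$ expected time.¹ Much less is known about parallel algorithms with comparable work. Bipartite matching has been placed in $\mathcal{NC}$ [5], but with a large polynomial number of processors. Van den Brand, Gholizadeh, Jiang and de Vos [4] compute an exact flow in $\tilde O(\sqrt n)$ time and $\tilde O(m+n^{3/2})$ work. In undirected graphs an approximate flow can be found in $\tilde O(\epsilon^{-1})$ time and $\tilde O(m\epsilon^{-1})$ work [1, 10]. Acyclic networks of unrestricted depth are essentially as hard as general directed networks, even for approximation [12].

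For networks of depth $r$, Cohen [8] obtained running times that depend only polylogarithmically on $m$. Haeupler, Hershkowitz and Saranurak [11] later treated the more general length-constrained flow problem, with larger exponents. Table 1 lists these bounds. We prove the following.

**Theorem 1.1** *Suppose we are given an acyclic network with arbitrary nonnegative capacities, an upper bound $r$ on its depth, and $0<\epsilon\le 1/2$. A flow of value at least $(1-\epsilon)M^*$ can be computed on an EREW PRAM with unit-cost real operations*

i. *for every fixed $\gamma>0$, with high probability, in $\tilde O(r/\epsilon)$ time and $\tilde O(m(r/\epsilon)^\gamma)$ work, together with a cut whose capacity is at most $(1-\epsilon)^{-1}$ times the value of the flow, or*

ii. *deterministically, in $O(r\epsilon^{-1}\log^2 m\log(m\epsilon^{-1}))$ time using $O(m)$ processors and $O(m)$ space.*

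¹ $\tilde O$ hides factors polylogarithmic in $m/\epsilon$. In our bounds their degree may depend on $\gamma$.

| *algorithm* | *time* | *work* |
|---|---|---|
| **deterministic, approximate** | | |
| Cohen [8] | $r^3\epsilon^{-3}$ | $mr^2\epsilon^{-3}$ |
| Cohen [8] | $r^2\epsilon^{-2}$ | $\mathrm{MM}(n)\,r^2\epsilon^{-2}$ |
| Haeupler, Hershkowitz, Saranurak [11] | $r^{17}\epsilon^{-9}$ | $mr^{17}\epsilon^{-9}$ |
| Theorem 1.1(ii), by way of [13, 16] | $r/\epsilon$ | $mr/\epsilon$ |
| **randomized, exact** | | |
| van den Brand et al. [4] | $\sqrt n$ | $m+n^{3/2}$ |
| Wice [17] (sequential) | $m$ | $m$ |
| **randomized, approximate** | | |
| Theorem 1.1(i) | $r/\epsilon$ | $m(r/\epsilon)^\gamma$ |

Table 1: Bounds up to polylogarithmic factors. $\mathrm{MM}(n)$ is the cost of matrix multiplication. The rows for [4, 11, 17] assume polynomially bounded integral capacities.

Part (ii) already improves both of Cohen's bounds. However, it is a direct application of the box-simplex method of Sherman [16] and of Jambulapati and Tian [13], so we regard it as what existing techniques give. Our main result is part (i). It keeps the same time, up to logarithmic factors, and removes almost all of the factor $r/\epsilon$ from the work. Equivalently, $\lceil m(\epsilon/r)^{1-\gamma}\rceil$ processors suffice for time $\tilde O(r/\epsilon)$. The gain is polynomial in $m$ whenever $r/\epsilon$ is. The work still exceeds the sequential bound of [17] by the factor $(r/\epsilon)^\gamma$.

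We now outline the paper and the origin of its ingredients.

In Section 2 we fix notation and state the main tool that we import, the parallel congestion approximator of Agarwal et al. [1]. This is a shallow tree that summarizes the cuts of an undirected graph.

In Section 3 we show how to update such a tree when a few capacities increase. The update follows the incremental construction in [6] and [9, Section 6.6]. We equip it with a way to sample the edges that cross a cut.

Section 4 contains the algorithm. It keeps vertex potentials, derives the flow on each edge from the potential drop along it, and shifts the potentials on one side of a badly imbalanced tree cut. This scheme is due to van den Brand et al. [3]; see also Li and Wice [14]. Stored edge flows are brought up to date by sampling from the shifted cuts, as in Wice [17]. Those algorithms are sequential and shift about $m$ cuts one after another. Two further ideas give the parallel bound.

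The first is the choice of the function that turns potential drops into flows. It behaves like a logarithmic barrier near the ends of the interval $[0,u_e]$, which limits the total number of updates to $\tilde O(m)$. It behaves like an exponential elsewhere, which allows *all* imbalanced cuts to be shifted at once by at least a fixed amount. Because the depth is $r$, only $\tilde O(r/\epsilon)$ such steps are needed.

The second idea makes it unnecessary to update the tree when residual capacities decrease. A tree with outdated capacities may report that the current flow can be corrected, although the correction uses capacity that no longer exists. That capacity did exist for an earlier flow. We show that a geometrically weighted average of $\tilde O(1)$ consecutive reports is therefore valid. The resulting schedule of rebuilds resembles the rebuilding game of [7].

In Section 5 we prove the deterministic bound. Section 6 treats integral flows and bipartite matching, and Section 7 lists open problems.

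## 2. Preliminaries

Real arithmetic, exponentials, logarithms and uniform random reals have unit cost. *Work* is the total number of operations. The usual PRAM variants differ by logarithmic factors, so we use concurrent access and sorting freely within $\tilde O$ bounds. "With high probability" means with probability at least $1-m^{-C}$ for any prescribed constant $C$.

We assume $m\ge2$, $1\le r\le m$ and $\gamma\le1$. Put $\Lambda=m/\epsilon$. By lowering $\epsilon$ by a constant factor, we may assume that $\Lambda$ exceeds any given constant.

We first delete the edges of capacity zero; they may be added to the final cut. We then run $r$ rounds of breadth first search forward from $s$ and backward from $t$, and keep the vertices found by both searches. These are exactly the vertices on $s$-$t$ paths. If there are none, the zero flow is optimal. Otherwise $G$ is now connected, every path has at most $r$ edges, no edge enters $s$, and none leaves $t$. We keep $m$ as an upper bound on $|E|$.

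Let $\mathrm{layer}(v)$ be the length of the longest path ending at $v$. Layers are found by repeatedly removing the vertices with no incoming edge. All of this takes $\tilde O(r)$ time and $\tilde O(m)$ work.

For $x\in\mathbb R^E$, let $(Bx)_v$ be the outflow minus the inflow at $v$. For $y\in\mathbb R^V$ and $e=(v,v')$, let $\nabla_e y=y_v-y_{v'}$. A *demand* is a vector $g\in\mathbb R^V$ whose entries sum to zero. For $U\subseteq V$ we write $g(U)=\sum_{v\in U}g_v$, and $\partial U$ is the set of edges with exactly one end in $U$, in either direction. Inequalities between vectors are entrywise, and $z_+=\max\{z,0\}$.

A demand $g$ is *$(\beta,\zeta)$-routable* if there is an $f\in\mathbb R^E$ with
$$|f|\le\beta\qquad\text{and}\qquad\|g-Bf\|_1\le\zeta .$$
Here $f$ may use edges backward. If each $g^j$ is $(\beta^j,\zeta)$-routable, then a convex combination $\sum_j\omega_jg^j$ is $(\sum_j\omega_j\beta^j,\zeta)$-routable.

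The following standard procedure restores conservation. The *surplus* of a vertex $v$ is $(-(Bx)_v)_+$.

**Proposition 2.1** *Consider an acyclic network in which every path has at most $r$ edges, no edge enters $s$ and none leaves $t$. From any $x\ge0$ we can compute, in $\tilde O(r)$ time and $\tilde O(m)$ work, a vector $0\le f\le x$ that is conserved outside $\{s,t\}$. Its value is at least the outflow of $x$ at $s$ minus the total surplus of the vertices other than $s,t$. In particular, for any $M$ and $b=M(\mathbf 1_s-\mathbf 1_t)$, its value is at least $M-\|Bx-b\|_1$.*

**Proof:** Scan the layers forward. If a vertex $v\ne s,t$ sends more than it receives, scale down its outgoing edges until the two amounts agree. This increases no surplus and does not change the outflow of $s$. Afterwards every $v\ne s,t$ receives at least what it sends. The inflow of $t$ thus equals the outflow of $s$ minus the remaining surplus.

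Now scan the layers backward, and scale down the incoming edges of each $v\neq s,t$ until it is balanced. This does not change the edges into $t$. ∎

Let $H$ be a connected undirected graph with positive capacities. A *hierarchy* of $H$ is a rooted tree whose leaves are the vertices of $H$ and whose inner nodes have at least two children. The *weight* $w_a$ of a non-root node $a$ is the total capacity of the edges with exactly one end below $a$. A demand *fits* the hierarchy if, for every such $a$, its sum over the leaves below $a$ has absolute value at most $w_a$. The hierarchy has *quality* $\kappa$ if every demand that fits can be routed exactly in $H$ with congestion at most $\kappa$, that is, within $\kappa$ times the capacities.

We use the following parallel version of a theorem of Räcke, Shah and Täubig [15].

**Theorem 2.2** (Agarwal et al. [1]; see also [10, Lemma 2.8 and Theorem 1.1]) *Fix a constant $C$. Suppose $H$ has $N$ vertices and the ratio of any two capacities is at most $N^C$. With probability at least $1-N^{-C}$, a hierarchy of height $O(\log N)$ and quality $\operatorname{polylog}N$ can be computed in $\operatorname{polylog}N$ time and $|E(H)|\operatorname{polylog}N$ work. Within the same bounds, any demand can be routed exactly with congestion at most a constant times the optimum.*

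We will apply the theorem to graphs much smaller than $G$, so we restate it in terms of $\Lambda$. Let $P=\lceil\Lambda^{\gamma/3}\rceil$.

**Corollary 2.3** *Fix a constant $C$. There are $\kappa=\tilde O(1)$, with $\kappa\ge1$, and $h_0=O(\log\Lambda)$ for which the following holds. If the size and the capacity ratio of $H$ are at most $\Lambda^C$, then in $\tilde O(1)$ time and $\tilde O(|E(H)|+P)$ work we can compute a hierarchy of height at most $h_0$ and quality $\kappa$. Within the same bounds we can route a given fitting demand with congestion at most $\kappa$. Each computation fails with probability at most $\Lambda^{-C}$.*

**Proof:** Attach $P$ pendant vertices to $H$ by edges of the smallest existing capacity, and apply Theorem 2.2 with the constant $3C/\gamma$. Then delete the added leaves from the tree, and suppress nodes that are empty or have one child. Deleting the pendant vertices only lowers weights, so a demand that fits the new hierarchy also fits the old one. A routing of such a demand puts no flow on the pendant edges. ∎

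We will use Corollary 2.3 only $\Lambda^{O(1)}$ times. With high probability every use succeeds, and we analyze the computation up to the first failure.

## 3. Cut trees

**Definition 3.1** Let $\beta\in\mathbb R^E$ be positive. A *cut tree for $\beta$ of quality $\alpha\ge1$* is a rooted tree in which every vertex of $G$ is a leaf. Other leaves are allowed. Let $V_a$ be the set of vertices of $G$ in the subtree of node $a$. Each non-root node $a$ has a weight $w_a>0$ and a *sampler*, which returns a random edge of $G$. We require:

i. Every demand $g$ with $|g(V_a)|\le w_a$ for all non-root $a$ is $(\alpha\beta,0)$-routable.

ii. The sampler of $a$ returns each $e\in\partial V_a$ with probability at least $\beta_e/w_a$.

Property (ii) implies that $w_a\ge\sum_{e\in\partial V_a}\beta_e$. A hierarchy of $G$ with capacities $\beta$ becomes a cut tree if each node samples its crossing edges in proportion to $\beta$. In a tree of height $h$, an edge belongs to $\partial V_a$ for at most $2h$ nodes $a$.

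### 3.1. Adding capacity

Let $\mathcal T$ be a cut tree for $\beta$, and let $F\subseteq E$ carry additional capacities $c_e>0$. We define the *extension* $\mathcal T'$ of $\mathcal T$ by $F$. If $F$ is empty, then $\mathcal T'=\mathcal T$. Otherwise:

i. Let $A$ consist of the endpoints of the edges in $F$ and all their ancestors. For $v\in V$, let $\pi(v)$ be the first node of $A$ on the path from $v$ to the root, possibly $v$ itself.

ii. Let $H$ be the graph on $A$ with two kinds of edges. Each non-root $a\in A$ is joined to its parent with capacity $w_a$. Each $e\in F$ is present with capacity $c_e$. Compute a hierarchy $S$ of $H$ by Corollary 2.3.

iii. Replace the subtree spanned by $A$ with $S$. Every subtree of $\mathcal T$ outside $A$ that hung from $a\in A$ now hangs from the leaf $a$ of $S$. Nodes outside $A$ keep their weights and samplers.

iv. A non-root node of $S$ gets its weight in $S$. Its sampler chooses an edge of $H$ across its cut, in proportion to capacity. If that edge belongs to $F$, it is returned. If it is the tree edge above a node $a$, the sampler of $a$ in $\mathcal T$ is called.

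**Proposition 3.2** *If $\mathcal T$ has quality $\alpha$, then $\mathcal T'$ is a cut tree for $\beta+c\mathbf 1_F$ of quality $\kappa\alpha$. The height grows by at most $h_0$, and the number of nodes at most doubles.*

**Proof:** The last sentence holds because $S$ has height at most $h_0$ and fewer than $2|A|$ nodes. Below, $V_a$ and $w_a$ refer to $\mathcal T$.

Let $g$ satisfy the weight constraints of $\mathcal T'$. Move each $g_v$ to the node $\pi(v)$. The resulting demand on $A$ fits $S$, so it can be routed in $H$ with congestion at most $\kappa$. Let $f\in\mathbb R^E$ be the part of this routing that lies on $F$.

For a non-root $a\in A$, the net flow out of the nodes of $A$ in the subtree of $a$ is $g(V_a)$. The edges of $F$ carry $(Bf)(V_a)$ of it, and the tree edge above $a$ carries the rest. Hence
$$|(g-Bf)(V_a)|\le\kappa w_a .$$
For $a\notin A$ the same inequality holds, since $(Bf)(V_a)=0$ and the constraint of $a$ is the same in both trees. Thus $g-Bf$ is $(\kappa\alpha\beta,0)$-routable. As $|f|\le\kappa c\mathbf 1_F$, property (i) follows.

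Property (ii) persists for $a\notin A$, because $\partial V_a$ contains no edge of $F$. Consider a non-root node of $S$, with weight $w'$ and leaf set $A'\subseteq A$. Let $e$ be an edge of $G$ whose ends $v,v'$ satisfy $\pi(v)\in A'$ and $\pi(v')\notin A'$.

The path in $\mathcal T$ from $\pi(v)$ to $\pi(v')$ lies in $A$ and is part of the path from $v$ to $v'$. One of its edges, say the edge above $a$, has exactly one end in $A'$, and $e\in\partial V_a$. Through that edge the sampler returns $e$ with probability at least $(w_a/w')(\beta_e/w_a)=\beta_e/w'$. If $e\in F$, then $e$ itself crosses the cut in $H$, and it is returned directly with additional probability $c_e/w'$. ∎

### 3.2. Demands that almost fit

**Proposition 3.3** *Consider a rooted tree of height $h$ whose leaves include $V$, with a bound $w_a\ge0$ on each non-root node. Let $g$ be a demand with $\sum_a(|g(V_a)|-w_a)_+\le\zeta$. Then there is a demand $g'$ with $\|g-g'\|_1\le2\zeta$ and $|g'(V_a)|\le w_a$ for all $a$. It can be computed in $\tilde O(h)$ time and work nearly linear in the size of the tree.*

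**Proof:** Route $g$ on the tree and direct each tree edge along its flow. The edge above $a$ carries $|g(V_a)|$. Add a source that sends $g_v$ to each $v$ with $g_v>0$, and a sink that receives $-g_v$ from each $v$ with $g_v<0$. The result is a flow in an acyclic network whose paths have at most $2h+2$ edges.

Lower the flow on each tree edge to at most $w_a$. This creates a total surplus of at most $\zeta$. By Proposition 2.1 there is a flow below the lowered one whose value is within $\zeta$ of the original value. Read $g'$ off its source and sink edges. ∎

## 4. Parallel flow-or-cut algorithm

Given a target value $M>0$, the algorithm of this section returns either a flow of value at least $(1-\epsilon)M$ or a cut of capacity less than $M$. We replace each $u_e$ by $\min\{u_e,M\}$. A cut of capacity less than $M$ contains no altered edge, so it has the same capacity in the original network.

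Let $b=M(\mathbf 1_s-\mathbf 1_t)$, and set
$$d=\lceil1/\gamma\rceil,\qquad h=dh_0,\qquad K=rM,\qquad \xi=\frac{\epsilon M}{4h+2},$$
$$\lambda=\frac Km,\qquad\delta=\frac\xi m,\qquad L=4+4\ln(1+M/\delta).$$
Here $d$ is the number of levels of recursion and $h$ bounds the height of all trees. The quantity $K$ bounds the sum of the edge flows in a flow of value $M$, and $\xi$ is the scale of the imbalance we tolerate.

### 4.1. Flows from potentials

For $z\in[0,u_e]$ let
$$c_e(z)=\delta+\min\{z,\,u_e-z\}.$$
Up to the term $\delta$, this is the amount by which a flow $z$ on $e$ can move in either direction. The function $c_e$ is concave and 1-Lipschitz. For $0\le x\le u$ we write $c(x)$ for the vector with entries $c_e(x_e)$.

Let $\hat c_e(z)$ be $c_e(z)$ rounded down to the form $2^j\delta$ with $j$ an integer, and define
$$\psi_e(z)=\max\Big\{\frac1{\hat c_e(z)},\ \frac{\lambda}{\hat c_e(z)^2}\Big\},\qquad z_e=\min\{\lambda,u_e/2\},\qquad\tau_e(z)=\int_{z_e}^z\psi_e .$$
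The function $\tau_e$ is strictly increasing and piecewise linear, with $O(\log\Lambda)$ pieces. Let $X_e:\mathbb R\to[0,u_e]$ be its inverse, continued by $0$ on the left and by $u_e$ on the right. A potential drop $p$ on $e$ stands for the flow $X_e(p)$, which can be evaluated in $\tilde O(1)$ time. Finally, define
$$\varphi_e(p)=\int_0^pX_e,\qquad\Phi(y)=\sum_e\varphi_e(\nabla_ey)-M(y_s-y_t).$$
Note that $\Phi(0)=0$.

**Proposition 4.1** *For every edge $e$ and real $p$:*

i. *Let $c=c_e(X_e(p))$, $\rho=\max\{1,\lambda/c\}$ and $0<\nu\le1/4$. If $|p'-p|\le\nu\rho$, then $|X_e(p')-X_e(p)|\le4\nu c$.*

ii. $\varphi_e(p)\ge u_e(p-L)_+-L\lambda$.

**Proof:** (i) Within distance $4\nu c\le c$ of $X_e(p)$ we have $c_e\le2c$, and so $\psi_e\ge\rho/(4c)$. Moving farther than $4\nu c$ therefore changes $\tau_e$ by more than $\nu\rho$. On the other hand, $|\tau_e(X_e(p'))-\tau_e(X_e(p))|\le|p'-p|$.

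(ii) For $f\in[0,u_e]$, the convex function $\varphi_e$ has slope $f$ at $\tau_e(f)$. Its tangent there gives
$$\varphi_e(p)\ge fp-R(f),\qquad\text{where}\quad R(f)=\int_{z_e}^f(f-z)\psi_e(z)\,dz .$$
Put $\mu=\ln(1+M/\delta)$, and note that $\psi_e\le4\max\{1/c_e,\lambda/c_e^2\}$.

On $[0,z_e]$ we have $c_e(z)=\delta+z$. Hence
$$R(0)\le\int_0^{z_e}4\Big(1+\frac\lambda{\delta+z}\Big)dz\le4\lambda+4\lambda\mu=L\lambda .$$
In the same way, the interval $[u_e/2,u_e]$ contributes at most $2u_e+4\lambda\mu$ to $R(u_e)$. The interval $[z_e,u_e/2]$ has positive length only if $z_e=\lambda$. In that case $\psi_e(z)\le4/(\delta+z)$ on it, and it contributes at most $4u_e\mu$. Thus $R(u_e)\le L(u_e+\lambda)$. The tangents for $f=0$ and $f=u_e$ together give the claim. ∎

**Proposition 4.2** *From any $y$ with $\Phi(y)<-2LK$, a cut of capacity less than $M$ can be found in $\tilde O(1)$ time and $\tilde O(m)$ work.*

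**Proof:** Let $y'_v=y_v+L\cdot\mathrm{layer}(v)$. Then $\nabla_ey'\le\nabla_ey-L$ for all $e$, and $y'_s-y'_t\ge y_s-y_t-Lr$. By Proposition 4.1(ii),
$$\sum_eu_e(\nabla_ey')_+-M(y'_s-y'_t)\le\Phi(y)+L\lambda m+LrM=\Phi(y)+2LK<0 .$$
In particular $y'_s>y'_t$. Choose a threshold uniformly between $y'_t$ and $y'_s$. The edges that lead from above the threshold to below it form a cut, and its expected capacity is less than $M$. The best threshold is found by sorting and prefix sums. ∎

### 4.2. The algorithm

The algorithm keeps potentials $y$, initially zero. For each edge it stores a drop $p_e$, initially zero, and the flow $x_e=X_e(p_e)$. To *refresh* $e$ is to set $p_e\leftarrow\nabla_ey$ and recompute $x_e$. The vector $x$ always obeys the capacities, but it need not be conserved. We write $g(x)=Bx-b$ for its imbalance.

The remaining parameters are
$$\eta=\kappa^{-d-1}2^{-d(d+1)},\qquad\theta=\frac{\eta}{32h},\qquad\sigma=\frac{16C\ln\Lambda}{\eta},\qquad J=1+\lceil\log_2(1+M/\delta)\rceil,$$
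$$N_0=\frac{4LK}{\theta\max\{\xi,\eta\lambda\}},\qquad q=\lfloor N_0^{1/d}\rfloor+1,\qquad k=Jq,$$
where $C$ is a large constant. Since $d$ is fixed, $1/\eta$, $1/\theta$, $\sigma$, $J$ and $L$ are all $\tilde O(1)$. Therefore
$$1\le N_0=\tilde O(\min\{r/\epsilon,\,m\})\qquad\text{and}\qquad k=\tilde O((r/\epsilon)^\gamma).$$

**Algorithm 4.3** [Step$(\mathcal T)$]

i. Let $g=g(x)$. Call a non-root node $a$ *active* if $|g(V_a)|>\eta w_a$. Set
$$\ell_a=\theta\max\{1,\lambda/w_a\},\qquad\Gamma=\sum_{a\text{ active}}\ell_a|g(V_a)| .$$

ii. If $\Gamma\le\theta\xi$, the step is *idle*. Return "settled".

iii. Set $y\leftarrow y-\sum_{a\text{ active}}\operatorname{sign}(g(V_a))\,\ell_a\mathbf 1_{V_a}$.

iv. If the values $\Gamma$ of the non-idle steps so far, including this one, add up to more than $4LK$, *halt* the whole computation.

v. For each active $a$, draw $\lceil\sigma\ell_aw_a/\lambda\rceil$ edges independently from its sampler. Refresh all edges drawn. Return "unsettled".

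**Algorithm 4.4** [Run$(i,\mathcal T)$, a call of level $i$]

i. If $i=d$, return the result of Step$(\mathcal T)$.

ii. **Repeat** $k$ times:

(1) If $i=0$, let $\mathcal T'$ be a hierarchy of $G$ with capacities $c(x)$. If $i>0$, let $F$ be the set of edges refreshed since this call began, and let $\mathcal T'$ be the extension of $\mathcal T$ by $F$ with capacities $c(x)$.

(2) Call Run$(i+1,\mathcal T')$, and then discard $\mathcal T'$.

(3) If this loop has now made $J$ consecutive calls that returned "settled", return "settled".

iii. Return "unsettled".

The computation consists of one call of level $0$, which needs no tree. We will see that it either halts, in which case $y$ yields a cut, or settles, in which case its history yields a flow.

### 4.3. Correctness

By induction and Proposition 3.2, a call of level $i\ge1$ receives a cut tree of quality $\kappa^i$ and height at most $ih_0$. This tree is for a vector $\beta$ that satisfies $\beta\ge c(x)$ when the call begins. Indeed, an extension adds the current $c_e(x_e)$ on $F$, and the edges outside $F$ have not changed. We associate $\beta=0$ with the call of level $0$.

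Because $d$ is fixed, all trees have $O(m)$ nodes and all weights lie between $\delta$ and $m^{O(1)}M$. So Corollary 2.3 applies throughout.

Within a step we abbreviate $c_e=c_e(x_e)$ and define
$$\rho_e=\max\{1,\lambda/c_e\},\qquad D_e=\sum_{a\text{ active},\ e\in\partial V_a}\ell_a .$$
The step changes $\nabla_ey$ by at most $D_e$. If $e\in\partial V_a$, then $w_a\ge c_e$, and so $\ell_a\le\theta\rho_e$. Since also $\sum_{e\in\partial V_a}c_e\le w_a$, we have
$$D_e\le2h\theta\rho_e=\frac{\eta\rho_e}{16},\qquad\sum_ec_eD_e\le\sum_{a\text{ active}}\ell_aw_a\le\frac\Gamma\eta. \tag{1}$$

**Proposition 4.5** *With high probability, $|\nabla_ey-p_e|\le\eta\rho_e/16$ for every edge $e$ at the start of every step.*

**Proof:** Only steps that reach item (v) need to be considered. Conditioned on everything before its draws, such a step misses $e$ with probability at most
$$\prod_{a\text{ active},\ e\in\partial V_a}(1-c_e/w_a)^{\sigma\ell_aw_a/\lambda}\le\exp(-\sigma D_ec_e/\lambda)\le\exp(-\sigma D_e/\rho_e).$$

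Fix $e$ and an interval of step numbers. Let $Y$ be the sum of $D_e/\rho_e$ over these steps, and let $I$ indicate that all of them miss $e$. Conditioning on one step at a time gives $\mathbb E[I\exp(\sigma Y)]\le1$. So the probability that $I=1$ and $Y>\eta/16$ is at most $\exp(-\sigma\eta/16)=\Lambda^{-C}$.

There are at most $k^d=\tilde O(m)$ steps, so we may take a union bound over all edges and intervals. Now consider the interval since the last refresh of $e$, or since the start. Throughout it $\rho_e$ is constant, and therefore $|\nabla_ey-p_e|\le\rho_eY\le\eta\rho_e/16$. ∎

**Proposition 4.6** *In the event of Proposition 4.5, every non-idle step decreases $\Phi$ by at least $\Gamma/2$. Hence, if the computation halts, then $\Phi(y)<-2LK$.*

**Proof:** Let $\Delta$ be the change in $y$. By (1) and Proposition 4.5, the drop on $e$ stays within $\eta\rho_e/8$ of $p_e$ along the segment from $y$ to $y+\Delta$. By Proposition 4.1(i), $X_e$ stays within $\eta c_e/2$ of $x_e$ there. Integrating along the segment and using (1) again, we get
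$$\Phi(y+\Delta)-\Phi(y)\le g(x)^{\mathsf T}\Delta+\frac\eta2\sum_ec_eD_e\le-\Gamma+\frac\Gamma2 .$$
The second claim follows from $\Phi(0)=0$ and item (iv) of Algorithm 4.3. ∎

We turn to settled calls. An idle step shows that $g(x)$ is nearly routable in the capacities of its tree, which include up to $d$ snapshots of $c(x)$ taken at different times. The next proposition eliminates one snapshot per level. Let
$$\eta_i=\eta\kappa^d\,2^{(d+1)(d-i)},\qquad\text{so that }\eta_0=1/\kappa .$$

**Proposition 4.7** *Suppose that a call of level $i$, with vector $\beta$, settles. Then there is a convex combination $\bar x$ of the stored flows at $J^{d-i}$ of its idle steps such that*

i. *the stored flow at the end of the call has coefficient at least $2^{i-d}$, and*

ii. *$g(\bar x)$ is $\big(\eta_i(\beta+c(\bar x)),\,2\xi\big)$-routable.*

**Proof:** We use downward induction on $i$. For $i=d$ the call is an idle step, and we take $\bar x=x$. Since $\ell_a\ge\theta$, the demand $g=g(x)$ satisfies
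$$\sum_a\big(|g(V_a)|-\eta w_a\big)_+\le\Gamma/\theta\le\xi .$$
Apply Proposition 3.3 with the bounds $\eta w_a$, and then property (i) of cut trees. It follows that $g$ is $(\eta\kappa^d\beta,2\xi)$-routable.

For $i<d$, number the last $J$ subcalls $1,\dots,J$. All of them settled. Let $x^{j-1}$ and $x^j$ be the stored flows at the start and at the end of subcall $j$, and let $\bar x^j$ be its combination. The vector associated with subcall $j$ is at most $\beta+c(x^{j-1})$. So $g(\bar x^j)$ is routable, with error $2\xi$, in the capacities
$$\eta_{i+1}\big(\beta+c(x^{j-1})+c(\bar x^j)\big). \tag{2}$$

Put $\omega_j=2^{j-1}/(2^J-1)$ and $\bar x=\sum_j\omega_j\bar x^j$. Claim (i) follows from $\omega_J>1/2$. Since $g$ is affine, $g(\bar x)$ is routable with error $2\xi$ in the $\omega$-average of the capacities (2). We bound this average in three parts.

First, concavity gives $\sum_j\omega_jc(\bar x^j)\le c(\bar x)$.

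Second, for $j\ge2$ the flow $x^{j-1}$ has coefficient at least $2^{1-d}$ in $\bar x^{j-1}$. As $c$ is concave and positive, $c(x^{j-1})\le2^{d-1}c(\bar x^{j-1})$. Using $\omega_j=2\omega_{j-1}$, we get
$$\sum_{j\ge2}\omega_jc(x^{j-1})\le2^d\sum_{j\ge2}\omega_{j-1}c(\bar x^{j-1})\le2^dc(\bar x).$$

Third, the choice of $J$ gives $\omega_1\le\delta/(\delta+M)$. Hence $\omega_1c_e(x^0_e)\le\delta\le c_e(\bar x_e)$ for every $e$.

The average of (2) is therefore at most $\eta_{i+1}\big(\beta+(2^d+2)c(\bar x)\big)\le\eta_i(\beta+c(\bar x))$. ∎

**Proposition 4.8** *Given the combination $\bar x$ of a settled call of level $0$, a flow of value at least $(1-\epsilon)M$ can be computed, with high probability, in $\tilde O(r)$ time and $\tilde O(m+P)$ work.*

**Proof:** By Proposition 4.7, the demand $g=g(\bar x)$ is $(c(\bar x)/\kappa,2\xi)$-routable. Compute a hierarchy of $G$ with capacities $c(\bar x)$. Every vertex lies in $V_a$ for at most $h$ non-root nodes $a$, so
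$$\sum_a\big(|g(V_a)|-w_a/\kappa\big)_+\le2h\xi .$$
Proposition 3.3 gives a demand $g'$ such that $\|g-g'\|_1\le4h\xi$ and $\kappa g'$ fits the hierarchy. By Corollary 2.3 we can compute $f$ with $Bf=g'$ and $|f|\le c(\bar x)$.

The vector $\bar x-f$ has imbalance $g-g'$, and its entry on $e$ lies in $[-\delta,u_e+\delta]$. Truncating the entries to $[0,u_e]$ adds at most $2m\delta=2\xi$ to the $\ell_1$ norm of the imbalance. This norm is then at most $(4h+2)\xi=\epsilon M$, and Proposition 2.1 completes the proof. ∎

### 4.4. Bound on the number of steps

**Proposition 4.9** *The call of level $0$ halts or settles. The number of steps is at most $k^d\le(2J)^dN_0=\tilde O(\min\{r/\epsilon,m\})$.*

**Proof:** An unsettled step has $\Gamma>\theta\xi$. In particular it has an active node, and every active node contributes more than $\theta\eta\lambda$ to $\Gamma$. The values $\Gamma$ of the unsettled steps add up to at most $4LK$. So there are at most $N_0$ unsettled steps.

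An unsettled call of level $i<d$ makes $Jq$ subcalls, and among any $J$ consecutive ones at least one is unsettled. By induction it contains at least $q^{d-i}$ unsettled steps. Since $q^d>N_0$, this is impossible for $i=0$.

Finally, every call makes at most $k=Jq$ subcalls, and $q\le2N_0^{1/d}$. ∎

### 4.5. Complexity

The *size* of a step is its number of active nodes plus its number of draws. The size of a call is the total size of the steps inside it.

**Proposition 4.10** *The total size of all steps is $\tilde O(m)$.*

**Proof:** We have $\ell_aw_a\ge\theta\lambda$ for every $a$. By (1), the size of a step is at most
$$\Big(\sigma+\frac2\theta\Big)\sum_{a\text{ active}}\frac{\ell_aw_a}{\lambda}=\tilde O(\Gamma/\lambda).$$
The sum of $\Gamma$ is at most $4LK$ over the unsettled steps, and at most $k^d\theta\xi\le(2J)^d\,4LK$ over the idle ones. These steps thus have total size $\tilde O(K/\lambda)=\tilde O(m)$. A halting step draws nothing and has size $O(m)$. ∎

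**Proposition 4.11** *A step of size $W$ takes $\tilde O(1)$ time and $\tilde O(W+1)$ work. Apart from its subcall, an iteration of the loop in Algorithm 4.4 takes $\tilde O(1)$ time. Its work is $\tilde O(m+P)$ at level $0$, and $\tilde O(W+P)$ in a call of positive level and size $W$.*

**Proof:** We describe how trees, active nodes and potentials are maintained. All tables and lists are sorted arrays.

*Trees.* A tree is stored by parent pointers. An extension leaves the records of nodes outside $A$ untouched, so we store only a new table for the nodes of $S$. A lookup searches the tables of the running calls, of which there are at most $d$, starting with the newest.

Each node of $S$ lists the edges of $H$ across its cut, with prefix sums of their capacities. An edge of $H$ appears in at most $2h_0$ lists. A draw performs at most $d$ binary searches. The set $A$ is found by walking up from the endpoints of $F$, and $|A|\le2(h+1)|F|$. Since $|F|\le W$, an extension costs $\tilde O(W+P)$ work.

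*Active nodes.* Each record also holds the value $g(V_a)$ from the time its table was built. An extension replaces every node that has an endpoint of a refreshed edge below it. Therefore a lookup made by a call returns the value of $g(V_a)$ at the start of that call.

A call keeps $F$, together with the flows these edges had when it began. After each subcall it merges in the subcall's list. From these data it obtains the current $g(V_a)$ for all $a\in A$. Subtracting from each $a\in A$ the values of its children in $A$ gives the values at the leaves of $S$. Summing up $S$ gives the remaining values.

A call also receives the list of nodes of $\mathcal T$ that are active at its start. The active nodes of $\mathcal T'$ are the members of this list outside $A$, together with the active nodes of $S$. The list has at most $W$ entries. To see this, note that $F$ is empty in the first iteration of every call of positive level. So the first step inside the call uses $\mathcal T$ itself, with an unchanged $x$.

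*Potentials.* The call of level $0$ stores a vector in $\mathbb R^V$ explicitly. Every other running call stores sparse *offsets* $z_a$ on the nodes of its tree. The potential $y$ is the explicit vector plus the sums $\sum_az_a\mathbf 1_{V_a}$ of all running calls. One entry of $y$ is evaluated by walking up at most $d$ trees. A step records its change to $y$ as offsets on its active nodes. This proves the bound for a step.

When a subcall returns, its offsets on $\mathcal T'$ are transferred to $\mathcal T$. Offsets outside $S$ are copied. For $a\in A$, let $Z_a$ be the sum of the offsets on the path from the leaf $a$ of $S$ to the root of $S$. The offsets on $S$ then contribute to a vertex $v$ the amount
$$Z_{\pi(v)}=\sum_{a\in A}\big(Z_a-Z_{\mathrm{parent}(a)}\big)\mathbf 1_{V_a}(v),$$
where parents and the sets $V_a$ refer to $\mathcal T$, and $Z$ is zero above the root. The coefficients on the right are added to the offsets of the call.

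A nonzero offset of a call sits either on a node that was active in one of its steps, or on a node of the set $A$ of this call or of a call inside it. Within one call the set $A$ only grows. The calls of any one level inside our call have total size at most $W$. So there are $O(dhW)$ nonzero offsets, and a transfer costs $\tilde O(W+1)$ work.

At level $0$, each iteration computes the tree and its active nodes from scratch. It adds the offsets returned by its subcall to the explicit vector.

Every operation above is a sort, a prefix sum, a pass over $O(h)$ levels of a tree, or a use of Corollary 2.3. Each therefore takes $\tilde O(1)$ time. ∎

**Theorem 4.12** *Given $M>0$, we can compute with high probability either a flow of value at least $(1-\epsilon)M$ or a cut of capacity less than $M$, in $\tilde O(r/\epsilon)$ time and $\tilde O(m(r/\epsilon)^\gamma)$ work.*

**Proof:** By Proposition 4.9 the computation halts or settles. If it halts, we evaluate $y$ at every vertex and obtain a cut from Propositions 4.6 and 4.2.

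If it settles, we apply Proposition 4.8. To form $\bar x$ we keep a log of all refreshes, which has length $\tilde O(m)$ by Proposition 4.10. The proof of Proposition 4.7 names the $J^d=\tilde O(1)$ steps that enter $\bar x$, and their coefficients. The stored flow at each of these steps is read from the log with $\tilde O(m)$ work.

Let $T=r/\epsilon$. There are $O(dk^d)=\tilde O(\min\{T,m\})$ steps and iterations, so the time is $\tilde O(T)$. The calls of any one level have total size $\tilde O(m)$, and each performs at most $k$ iterations. By Proposition 4.11 the work is
$$\tilde O\big(km+P\min\{T,m\}\big).$$
The first term is $\tilde O(mT^\gamma)$. For the second, recall that $P=\lceil\Lambda^{\gamma/3}\rceil$ and $\Lambda\le mT$. If $T\le\sqrt m$, then $P=O(\sqrt m)$ and $PT=O(m)$. Otherwise $\Lambda\le T^3$ and $Pm=O(mT^\gamma)$. ∎

**Proof of Theorem 1.1(i):** One pass over the layers finds the largest bottleneck capacity $U$ of an $s$-$t$ path, and $U\le M^*\le mU$. We apply Theorem 4.12 with accuracy $\epsilon/2$. It must return a flow for the target $M_1=U$ and a cut for the target $M_2=4mU$.

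We then try the target $\sqrt{M_1M_2}$. It replaces $M_1$ if a flow is returned, and $M_2$ otherwise. After $O(\log(m/\epsilon))$ such rounds we have $M_2\le(1+\epsilon/2)M_1$. At that point we hold a cut of capacity less than $M_2$, and a flow of value at least $(1-\epsilon/2)M_1\ge(1-\epsilon)M_2$. ∎

## 5. A deterministic bound

We use the following refinement of Sherman's method [16].

**Theorem 5.1** (Jambulapati and Tian [13]; see also [10, Section 2.1]) *Let $Q$ be a matrix with $N$ columns, each of $\ell_1$ norm at most $R$. Consider the game with payoff $z^{\mathsf T}Qp$ plus terms linear in $z$ and in $p$, where the minimizer chooses $z$ with entries in $[-1,1]$ and the maximizer chooses a probability vector $p$. For $0<\zeta<R$, a pair with duality gap at most $\zeta$ can be computed deterministically in $O(R\zeta^{-1}\log N)$ iterations. An iteration consists of $O(1)$ entrywise operations, inner products, and multiplications of vectors by $Q$, $|Q|$ and their transposes.*

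**Proof of Theorem 1.1(ii):** Fix a target $M$, and let $K=rM$ and $b=M(\mathbf 1_s-\mathbf 1_t)$. Let $p$ range over the probability vectors on $E$ and one extra coordinate, and put $x_e=Kp_e$. For $y\in[-1,1]^V$ and $z\in[-1,1]^E$, take the payoff
$$-y^{\mathsf T}(Bx-b)-\sum_e(1+z_e)(x_e-u_e).$$
Up to an additive constant it has the required form, with $R=3K$ and $O(m)$ nonzero entries. Its minimum over $(y,z)$ is $-\mathrm{err}(x)$, where
$$\mathrm{err}(x)=\|Bx-b\|_1+2\sum_e(x_e-u_e)_+ .$$

Suppose $M\le M^*$. A flow of value $M$ decomposes into paths of at most $r$ edges, so its entries sum to at most $K$. The game thus has value zero, and $O(r\epsilon^{-1}\log m)$ iterations give an $x$ with $\mathrm{err}(x)\le\epsilon M/2$. Lowering each $x_e$ to at most $u_e$ leaves $\|Bx-b\|_1\le\epsilon M/2$. Proposition 2.1 then gives a flow of value at least $(1-\epsilon/2)M$.

For an arbitrary target we run the same procedure. If the flow it returns has a smaller value, then $M>M^*$. This conclusion can take the place of the cut in the search of Section 4.5, which tries $O(\log(m/\epsilon))$ targets. With $O(m)$ processors and $O(m)$ space, an iteration takes $O(\log m)$ time and a pass over the layers takes $O(r\log m)$ time. The stated bound follows. ∎

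## 6. Integral flows and approximate bipartite matching

Cohen [8, Section 5] showed that, when the capacities are integral, a flow of value $M$ can be rounded to an integral flow of value at least $\lceil M-2m^{-4}\rceil$. The rounding is deterministic and takes $O(\log^2m)$ time with $O(m)$ processors.

**Corollary 6.1** *If the capacities are integral, an integral flow of value at least $(1-\epsilon)M^*$ can be computed within the time and work bounds of either part of Theorem 1.1.*

**Proof:** Apply Theorem 1.1 with accuracy $\epsilon/2$ and round. The rounding loses at most $1/8$. If $\epsilon M^*\ge1/4$, the total loss is at most $\epsilon M^*$. Otherwise the total loss is less than $1$. It is then zero, because $M^*$ and the rounded value are both integers. ∎

Bipartite matching is an integral flow problem on a network of depth $3$. The box-simplex approach of Assadi et al. [2] finds a $(1-\epsilon)$-approximate fractional matching in $\tilde O(\epsilon^{-1})$ parallel iterations and $\tilde O(m\epsilon^{-1})$ work. Corollary 6.1 with $r=3$ lowers the work as follows.

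**Theorem 6.2** *For every fixed $\gamma>0$, a matching of cardinality at least $(1-\epsilon)$ times the maximum in a bipartite graph with $m$ edges can be computed, with high probability, in $\tilde O(\epsilon^{-1})$ time and $\tilde O(m\epsilon^{-\gamma})$ work.*

## 7. Open problems

**Nearly linear work.** The factor $(r/\epsilon)^\gamma$ arises because each level of Algorithm 4.4 costs a polylogarithmic factor, so we use only a constant number of levels. Wice [17] avoids such levels by running an accelerated method on a fixed family of cuts. Can that method be arranged in $\tilde O(r/\epsilon)$ rounds with $\tilde O(m)$ total work?

**Derandomization.** Randomness enters in the construction of hierarchies and in the choice of edges to refresh. We do not know whether the bounds of Theorem 1.1(i) can be attained deterministically.

**Costs.** Cohen asked for an extension of her results to minimum cost flow, and the same question applies to Theorem 1.1(i). The averaging in Proposition 4.7 controls the congestion of the final correction, but not its cost.
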